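\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZK}{\mathbb{Z}_K}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CK}{\mathsf{C}_K}
\newcommand{\IK}{\mathcal{I}_K}

\title{A Short Proof of the Cross-Nuisance Aliasing Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment can carry much information about a label and still support only large candidate sets, once the risk of excluding the true label is controlled across nuisance states. Fotias established this separation for a cyclic experiment and computed the smallest valid expected set size at every level of nuisance-tail protection. That computation uses two symmetrizations, an exchange argument, and a linear program. We prove the full theorem without these steps. The lower bound follows by summing the inequality $L\le\eta+(L-\eta)_+$ over the nuisance states. It is attained by a rule that tosses a coin and reports either one label or all of them. The same argument covers pointwise, tail, and nuisance-average validity, and it works directly from the definitions.
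\end{abstract}

\section{Introduction}
\label{sec:introduction}

One way to judge an experiment is by the number of explanations it leaves standing. Resolution-Aware Experimental Design (RAED), introduced by Fotias \cite{fotias2026}, makes this precise. A structural label $M$ takes one of $K$ values, the observation $Y$ also depends on a hidden nuisance state $Z$, and the analyst reports a nonempty set of labels. The chance of excluding the true label, averaged over the worst $\delta$-fraction of nuisance states, must be at most $\alpha$. The best experiment is the one that allows the smallest expected set size.

The main theorem of that paper \cite[Theorem~4.1]{fotias2026} shows that this criterion can reverse the ranking given by expected information gain (EIG). It concerns the experiment
\[
Y=M+Z \pmod K,
\]
in which $Z=0$ except with a small probability $\varepsilon$, spread evenly over the other states. The comparisons of information are short calculations. The substantial part of the theorem is an exact formula for the optimal set size as a function of $\delta$, called the Tail frontier.

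Table~\ref{tab:layer} shows the feature of the nuisance law on which our proof rests. Every state has mass at least $\varepsilon/(K-1)$, so the law contains a uniform component of total mass $K\varepsilon/(K-1)$. A bound on the tail risk therefore bounds the unweighted sum of the exclusion probabilities over the nuisance states. In the cyclic experiment, these sums determine the expected set size.

\begin{table}[H]
\centering
\small
\begin{tabular}{lccccc}
\toprule
& $Z=0$ & $Z=1$ & $Z=2$ & $Z=3$ & Total\\
\midrule
Uniform component & $0.01$ & $0.01$ & $0.01$ & $0.01$ & $0.04$\\
Remainder & $0.96$ & $0$ & $0$ & $0$ & $0.96$\\
\midrule
Nuisance law & $0.97$ & $0.01$ & $0.01$ & $0.01$ & $1$\\
\bottomrule
\end{tabular}
\caption{\textbf{The uniform component at $K=4$ and $\varepsilon=0.03$.} On this component, $Y$ is independent of $M$. Its mass $0.04$ is the first breakpoint of the Tail frontier: for $\delta\le0.04$, a rule that ignores $Y$ is optimal.}
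\label{tab:layer}
\end{table}

This observation gives two simplifications.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{One inequality for the lower bound.} It applies to every valid rule, so there is no need to reduce to symmetric rules or to determine the shape of an optimizer.
\item \textbf{One coin toss for attainment.} The matching rule reports a singleton or the full label set. It is nonempty by construction, and its validity follows from a single substitution in the definition of tail risk.
\end{enumerate}

Section~\ref{sec:related} credits the earlier ideas, Section~\ref{sec:formulation} gives the definitions, and Section~\ref{sec:aliasing} states the theorem and proves the frontier. Appendix~\ref{app:information} verifies the information comparisons.

\section{Related Work}
\label{sec:related}

\paragraph{Resolution-aware design.}
The framework, the two experiments, and the theorem are due to Fotias. To our knowledge, the only earlier proof is the one in \cite[Appendix~C.2]{fotias2026}, and our optimal rules have the same exclusion probabilities as the optimizers found there. The closest precursor of our lower bound is a step in that paper's near-alias theorem \cite[Appendix~C.4]{fotias2026}: a valid rule has mean loss at most $\alpha\max\{1,\delta/m\}$ on any nuisance region of mass $m$. We obtain the same factor for the uniform component, which is not the conditional law on any region. This choice makes the bound exact.

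\paragraph{Tail risk and mixture components.}
The tail risk used here is conditional value-at-risk (CVaR), in the variational form of Rockafellar and Uryasev \cite{rockafellar2000}. It is known to equal the largest mean loss over mixture components of weight at least $\delta$; see Duchi, Hashimoto, and Namkoong \cite[Lemma~2.1]{duchi2023}. Our inequality \eqref{eq:key} is an instance of H\"older's inequality for the CVaR norm, whose dual norm is given by Mafusalov and Uryasev \cite{mafusalov2016}. We claim no novelty for that inequality, and we prove the required case directly.

\paragraph{Confidence sets and set-valued classification.}
Writing the expected size of a confidence set as a sum of inclusion probabilities goes back to Ghosh \cite{ghosh1961} and Pratt \cite{pratt1961}. Sadinle, Lei, and Wasserman \cite{sadinle2019} minimize this size under classwise coverage. Reporting one label or abstaining is Chow's reject option \cite{chow1970}, and random replacement by the full set appears in \cite[Appendix~C.1]{fotias2026} as a way to restore validity. In a contamination model, Han, Cheng, and Jing \cite[Section~3]{han2026} pair such a replacement with a lower bound drawn from a mixture component common to all targets. Our argument has the same outline.

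These works explain where the ingredients come from. The contribution here is the shorter derivation of the aliasing theorem, and none of their results is assumed in it.

\section{The Resolution Problem}
\label{sec:formulation}

We recall the definitions of \cite[Section~3]{fotias2026} in the finite setting of the theorem.

\subsection{Labels, nuisance states, and candidate sets}

Fix an integer $K\ge2$ and real numbers
\[
0<\varepsilon<\beta\le\alpha<1-\frac1K.
\]
Write $\oplus$ and $\ominus$ for addition and subtraction in $\ZK=\{0,\ldots,K-1\}$. The label $M$ is uniform on $\ZK$. The nuisance state $Z\in\ZK$ is independent of $M$ and has law
\[
\mu(0)=1-\varepsilon,\qquad \mu(z)=\frac{\varepsilon}{K-1}\quad(z\ne0).
\]
This law is used both to assess validity and to average set size. An experiment $e$ specifies the law of $Y\in\ZK$ given $(M,Z)$.

A \emph{rule} assigns to each observation $y$ a random nonempty set $\Gamma(y)\subseteq\ZK$, using randomness independent of $(M,Z,Y)$. Its inclusion probabilities and false-exclusion losses are
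\[
g_k(y)=\Pp\{k\in\Gamma(y)\},\qquad
L_k(z)=\Pp\{k\notin\Gamma(Y)\mid M=k,\ Z=z\}.
\]

\subsection{Validity and optimal set size}

For $L:\ZK\to[0,1]$, put $\rho_0(L)=\max_zL(z)$ and
\begin{equation}
\rho_\delta(L)=\inf_{\eta\in\R}\left\{\eta+\frac1\delta\,\E_\mu(L-\eta)_+\right\},
\qquad 0<\delta\le1,
\label{eq:risk}
\end{equation}
where $x_+$ is the positive part of $x$. Substituting $\eta=\max_zL(z)$ and $\eta=0$ gives
\begin{equation}
\rho_\delta(L)\le\max_zL(z)\quad(\delta\ge0),
\qquad\qquad
\rho_\delta(L)\le\frac{\E_\mu L}{\delta}\quad(\delta>0).
\label{eq:upper}
\end{equation}

A rule is \emph{valid} if $\rho_\delta(L_k)\le\alpha$ for every $k$. The case $\delta=0$ is pointwise validity, and $\delta=1$ is nuisance-average validity. The value $V_e^\star(\alpha,\delta)$ is the infimum of
\[
J=\E|\Gamma(Y)|=\sum_k\E\,g_k(Y)
\]
over valid rules. RAED prefers the experiment with the smaller value. Since reported sets are nonempty, every rule has $J\ge1$.

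\section{Information and Resolution in the Cyclic Experiment}
\label{sec:aliasing}

\subsection{The aliasing separation}

Let $\CK(q)$ be the $K\times K$ stochastic matrix with diagonal entries $1-q$ and off-diagonal entries $q/(K-1)$. With $0\log0=0$, set
\[
\IK(q)=\log K+(1-q)\log(1-q)+q\log\frac{q}{K-1}.
\]
A channel $A$ \emph{Blackwell-dominates} a channel $B$ if $B=AG$ for some stochastic matrix $G$ \cite{blackwell1953}. The dominance is \emph{strict} if $B$ does not dominate $A$.

In the aliased experiment $e_I$, the observation is $Y=M\oplus Z$. In the reference experiment $e_R$, it is the output of the channel $\CK(\beta)$ with input $M$, whatever the value of $Z$.

\begin{theorem}[Aliasing separation and Tail frontier; Fotias \cite{fotias2026}]
\label{thm:main}
The two experiments compare as follows.
\begin{enumerate}[label=(\roman*)]
\item For each $z$, we have $I(M;Y\mid Z=z,e_I)=\log K$, and given $Z=z$ the channel from $M$ to $Y$ under $e_I$ Blackwell-dominates that under $e_R$.

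\item Averaged over $Z$, the channel from $M$ to $Y$ is $\CK(\varepsilon)$ under $e_I$ and $\CK(\beta)$ under $e_R$. The first strictly Blackwell-dominates the second and has strictly smaller Bayes classification error. Moreover,
\[
I(M;Y\mid e_I)=\IK(\varepsilon)>\IK(\beta)=I(M;Y\mid e_R).
\]

\item The information about the full latent pair satisfies
\[
I((M,Z);Y\mid e_I)=\log K>\IK(\beta)=I((M,Z);Y\mid e_R).
\]

\item Under pointwise validity, $V_{e_I}^\star(\alpha,0)=K(1-\alpha)$ and $V_{e_R}^\star(\alpha,0)=1$.

\item For $0<\delta\le1$, we have $V_{e_R}^\star(\alpha,\delta)=1$ and
\begin{equation}
V_{e_I}^\star(\alpha,\delta)
=\max\left\{1,\ \min\left[K(1-\alpha),\ K-(K-1)\frac{\alpha\delta}{\varepsilon}\right]\right\}.
\label{eq:frontier}
\end{equation}
\end{enumerate}
In terms of the breakpoints $\delta_0=K\varepsilon/(K-1)$ and $\delta_1=\varepsilon/\alpha$,
\begin{equation}
V_{e_I}^\star(\alpha,\delta)=
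\begin{cases}
K(1-\alpha), & 0\le\delta\le\delta_0,\\
K-(K-1)\alpha\delta/\varepsilon, & \delta_0<\delta<\delta_1,\\
1, & \delta_1\le\delta\le1.
\end{cases}
\label{eq:piecewise}
\end{equation}
Hence $V_{e_I}^\star(\alpha,\delta)>1$ exactly when $\varepsilon>\alpha\delta$. In this range, which includes $\delta=0$, RAED strictly prefers $e_R$, although the criteria in \emph{(i)--(iii)} favor $e_I$.
\end{theorem}

\subsection{The exact frontier}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (iv) and (v)]
Under $e_R$, the rule $\Gamma(Y)=\{Y\}$ has constant loss $\beta\le\alpha$. It is valid by \eqref{eq:upper}, so $V_{e_R}^\star=1$.

Now consider $e_I$. Fix $0\le\delta\le1$ and put
\[
c=\max\left\{K,\ \frac{(K-1)\delta}{\varepsilon}\right\}.
\]
We show that $V_{e_I}^\star(\alpha,\delta)=\max\{1,K-c\alpha\}$, which is the right side of \eqref{eq:frontier}.

\medskip
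\noindent\emph{Lower bound.} Every $L:\ZK\to[0,1]$ satisfies
\begin{equation}
\sum_zL(z)\le c\,\rho_\delta(L).
\label{eq:key}
\end{equation}
For $\delta=0$ this says $\sum_zL(z)\le K\max_zL(z)$. For $\delta>0$, the infimum in \eqref{eq:risk} may be restricted to $\eta\ge0$, because on $\eta\le0$ the expression is affine with slope $1-1/\delta\le0$. Every state has mass at least $\varepsilon/(K-1)$, because $\varepsilon<1-1/K$. Thus, for $\eta\ge0$,
\[
\sum_zL(z)
\le\sum_z\bigl[\eta+(L(z)-\eta)_+\bigr]
\le K\eta+\frac{K-1}{\varepsilon}\,\E_\mu(L-\eta)_+
\le c\left\{\eta+\frac1\delta\,\E_\mu(L-\eta)_+\right\},
\]
which proves \eqref{eq:key}. Under $e_I$, the observation is uniform and $L_k(z)=1-g_k(k\oplus z)$. Every valid rule therefore has
\[
J=\frac1K\sum_k\sum_yg_k(y)=K-\frac1K\sum_k\sum_zL_k(z)\ge K-c\alpha,
\]
as well as $J\ge1$.

\medskip
\noindent\emph{Attainment.} With probability $p=\min\{1,c\alpha/(K-1)\}$ report a single guessed label, and otherwise report all of $\ZK$. Then $J=K-(K-1)p=\max\{1,K-c\alpha\}$. By \eqref{eq:upper}, the following guesses make the rule valid.
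\begin{itemize}[leftmargin=1.5em]
\item If $c=K$, guess uniformly at random. Every loss equals $p(K-1)/K\le\alpha$.
\item If $c=(K-1)\delta/\varepsilon>K$, guess $Y$. Then $L_k(z)=p\,\ind\{z\ne0\}$, so $\E_\mu L_k/\delta=p\varepsilon/\delta\le\alpha$.
\end{itemize}

This proves \eqref{eq:frontier} for all $0\le\delta\le1$. Finally, $K-(K-1)\alpha\delta/\varepsilon$ is strictly decreasing in $\delta$, equals $K(1-\alpha)>1$ at $\delta_0$, and equals $1$ at $\delta_1$. This gives \eqref{eq:piecewise}, part (iv), and the threshold $\varepsilon>\alpha\delta$.
\end{proof}

Parts (i)--(iii) do not involve candidate sets. They are proved in Appendix~\ref{app:information}.

\section{Discussion}
\label{sec:discussion}

The proof in \cite[Appendix~C.2]{fotias2026} finds the value by locating an optimizer. It averages a rule over translations and then over permutations of the nonzero offsets, using convexity of the risk. An exchange argument orders the two remaining loss levels. The risk is then evaluated separately for $\delta\le\varepsilon$ and $\delta>\varepsilon$, and the second case leads to a linear program whose solution changes at $\delta_0$. This optimization is over inclusion probabilities, which are linked to actual rules by a polytope argument \cite[Appendix~B]{fotias2026}. Pointwise validity has its own proof, with random subsets of two adjacent sizes.

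Inequality \eqref{eq:key} and the coin toss replace all of these steps. The risk is never evaluated exactly, and the case distinction at $\delta=\varepsilon$, which leaves no trace in the answer, does not arise. Each remaining case corresponds to a piece of the frontier. The maximum defining $c$ changes branch at $\delta_0$, where the observation starts to be useful, and $p$ reaches one at $\delta_1$, where abstention is no longer needed.

\section{Conclusion}
\label{sec:conclusion}

In the cyclic experiment, expected set size depends only on the total false-exclusion loss, and the smallest nuisance mass limits how large that total can be for a valid rule. A rule that guesses or abstains attains the resulting bound. These two facts give the whole Tail frontier, including its pointwise endpoint.

\appendix

\section{Proofs for the Information Comparisons}
\label{app:information}

These are standard calculations for the symmetric channel. They follow \cite[Appendix~C.2]{fotias2026}, except that the garbling in (ii) comes from a convex combination in place of an eigenvalue computation.

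\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (i)--(iii)]
Send the uniform label $M$ through $\CK(q)$, where $0\le q<1-1/K$. The posterior puts mass $1-q$ on the observed label and the smaller mass $q/(K-1)$ on each other label. The Bayes error is therefore $q$, and the mutual information is $\IK(q)$. The latter decreases strictly from $\IK(0)=\log K$, since
\[
\IK'(q)=\log\frac{q}{(K-1)(1-q)}<0\qquad\text{for }0<q<1-\frac1K.
\]

(i) Given $Z=z$, the label is still uniform, and under $e_I$ it equals $Y\ominus z$. The information is thus $\log K$. Sending $Y\ominus z$ through $\CK(\beta)$ reproduces $e_R$.

(ii) Under $e_I$, we have $\Pp\{Y=y\mid M=k\}=\mu(y\ominus k)=\CK(\varepsilon)_{ky}$. Under $e_R$, the channel is $\CK(\beta)$ by definition. Let $U=\CK(1-1/K)$, the matrix with all entries $1/K$. Since $\CK(q)$ is affine in $q$ and $\varepsilon<\beta<1-1/K$, there is $s\in(0,1)$ with
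\[
\CK(\beta)=s\,\CK(\varepsilon)+(1-s)U=\CK(\varepsilon)\bigl(s\,\mathrm{Id}+(1-s)U\bigr).
\]
This proves dominance. The Bayes errors are $\varepsilon<\beta$, and post-processing cannot reduce Bayes error, so the dominance is strict. Monotonicity gives $\IK(\varepsilon)>\IK(\beta)$.

(iii) Under $e_I$, the observation is uniform and is a function of $(M,Z)$, so the information is $\log K$. Under $e_R$, the state $Z$ is independent of $(M,Y)$, so the information is $I(M;Y\mid e_R)=\IK(\beta)<\log K$.
\end{proof}

\end{document}
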